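\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{Question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}

\title{Multiple Vacua of the Kernel Learning Problem\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
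\maketitle

\begin{abstract}
Li and Ruan studied kernel ridge regression with a learnable linear transformation of the input. They proved that in dimension one, a mixture of $m$ clusters with widely separated scales has a local minimizer, or vacuum, at each of the $m$ scales. They left higher dimensions open.

We describe the landscape in every dimension $d$, for anisotropic clusters with separated scales and a small ridge parameter. Under a nondegeneracy condition on the response, the deep vacua are indexed by certain \emph{sets} of clusters. The number of these sets lies between $m$ and $\sum_{k=1}^d\binom mk$, and both bounds are attained. We compute the values of the vacua and the barriers between them, and show that all further wells disappear when the ridge is lowered. For nested scales and centred responses we allow every ridge and arbitrary cluster centres. The main tool extends the asymptotic theorem of Li and Ruan from block triangular sequences to arbitrary sequences of linear maps.
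\end{abstract}

\section{Introduction}

\subsection{Kernel learning problem}

Let $X$ be a random vector in $V=\R^d$, let $Y$ be a square integrable complex random variable, and let $\cH$ be a translation invariant reproducing kernel Hilbert space on $V$ with kernel $K$. For $U\in\End(V)$ and a ridge parameter $\lambda>0$, put
\[
J(U,\lambda)=\min_{f\in\cH}\ \frac12\E|Y-f(UX)|^2+\frac\lambda2\norm f_\cH^2 .
\]
If $K$ is rotationally invariant, this is a function $\cJ(\Sigma;\lambda)$ of $\Sigma=U^\top U$, defined on the cone $Sym^2_{\ge0}$ of positive semidefinite matrices. It is convenient to work with the \emph{gain}
\[
G=\tfrac12\E|Y|^2-J\ \ge 0,
\]
written as $G(U,\lambda)$ or $G(\Sigma;\lambda)$.

We use the terminology of Li and Ruan \cite{LR}. A \emph{vacuum} is a local minimizer of $\cJ$ on the cone. A positive definite $\Sigma$ is an \emph{$(\epsilon,\Lambda)$-scale detector} if it minimizes $\cJ$ on
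\[
\cN(\Sigma,\Lambda)=\{\Sigma':\Lambda^{-1}\Sigma\le\Sigma'\le\Lambda\Sigma\},
\]
and $\cJ\ge\cJ(\Sigma;\lambda)+\epsilon\E|Y|^2$ on the boundary of this set.

\subsection{Scale detection in higher dimensions}

The multiple vacua theorem \cite[Theorem 7.8]{LR} concerns $m$ clusters on the real line with widths $\sigma_1\ll\dots\ll\sigma_m$. It assumes that the centres are at mutual distance $\gtrsim\sigma_m$, and that $Y$ has mean zero on each cluster. It concludes that there is a scale detector comparable to each $\sigma_i^{-2}$, and that there is none elsewhere.

One might expect one vacuum per cluster in higher dimensions too. This is false, because a single $\Sigma$ can resolve different clusters in different directions.

\begin{eg}\label{eg:intro}
Take $m$ equally likely Gaussian clusters in the plane, with arbitrary centres and covariances $C_j=\operatorname{diag}(s^j,s^{-j})$. On each cluster let $Y=(|Z|^2-2)/2$, where $Z$ is the standardized position in that cluster. For small $\lambda$ and large $s$, our results give a scale detector comparable to each $C_j^{-1}$. For every pair $i<j$ they give another vacuum, which resolves the first coordinate of cluster $j$ and the second coordinate of cluster $i$. All $\binom{m+1}2$ vacua are nearly global minimizers, and each is surrounded by a barrier of height at least about $1/(4m)$.
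\end{eg}

\subsection{Overview of this paper}

Section 7.3 of \cite{LR} leaves the higher dimensional picture open. We formulate the problem as follows.

\begin{Question}
For a multi-scale mixture in $\R^d$, where are the deep vacua, how many are there, and how high are the barriers between them?
\end{Question}

Let $C_1,\dots,C_m$ be the scale matrices of the clusters, for instance their covariances. They need not commute. Our answer is that the $m$ hyperplanes $\tr(C_j\Sigma)=\Lambda$, for a large constant $\Lambda$, cut the cone into convex chambers, and that \emph{every bounded chamber holds one deep well}. The contents are as follows.

\begin{enumerate}
\item Section \ref{sec:krr} collects standard facts. Section \ref{sec:asym} finds all limits of $J$ along arbitrary sequences of linear maps (Theorem \ref{thm:asym}). This extends the asymptotic value theorem \cite[Theorem 3.6]{LR}. The extra generality lets us vary the clusters along with $U$.

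\item Section \ref{sec:clusters} defines scale separation for matrices and shows that it is generic. The bounded chambers are indexed by the nonempty \emph{closed} sets of clusters. Their number lies between $m$ and $\sum_{k=1}^d\binom mk$, and both bounds are sharp (Proposition \ref{prop:count}).

\item Section \ref{sec:landscape} contains the main results. For small $\lambda$, Theorem \ref{thm:landscape} computes the minimum on each chamber and the mountain pass values between chambers. Theorem \ref{thm:vacua} constructs the vacua, says which scales they resolve, and counts exactly the wells that survive a decrease of $\lambda$. Either one of the hypotheses of \cite{LR} on the means and on the centres suffices. Theorem \ref{thm:nested} treats nested scales for every $\lambda$. Its case $d=1$ is the theorem of \cite{LR} without the hypothesis on the centres.
\end{enumerate}

\subsection{Related work}

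The closest work is \cite{LR}. The cluster model, the notion of scale detector, and the principle that $J$ decouples over atoms as $U\to\infty$ all come from there. Our nondegeneracy condition is modelled on its essential dependence assumption. The cluster estimates in \cite[Section 6]{LR} hold in every dimension, but they are informative only when the clusters interact weakly. For $d\ge2$ a nearly singular $U$ can superimpose distant clusters, so we use a different argument.

The sequel \cite{LR2} studies a gradient flow for $\cJ$. Chen, Li, Liu and Ruan \cite{CLLR} prove that global minimizers recover a predictive subspace. Ruan, Liu and Jordan \cite{RLJ} study variable selection for diagonal $U$. The link between small ridge and conditional expectation, which we also use, is central to \cite{CLLR} and to the earlier work of Fukumizu, Bach and Jordan \cite{FBJ}. We know of no earlier description of the multi-scale landscape for $d\ge2$.

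Two other ideas are borrowed. Sorting clusters into those that disperse and those that form bounded groups follows the concentration-compactness method of Lions \cite{Lions}. For diagonal $C_j$, our closed sets are an analogue of the lcm-lattice of a monomial ideal \cite{GPW}, and separation is an analogue of genericity in the sense of \cite{BPS}.

\section{Kernel ridge regression}\label{sec:krr}

As in \cite{LR}, we take $K(x)=\int e^{2\pi i\langle x,\omega\rangle}k(\omega)\,d\omega$ with $k>0$ and $\int k=1$, and $\norm f_\cH^2=\int|\hat f|^2/k$. Then $K$ is continuous, $|K|\le1$, and $K$ vanishes at infinity. We have $f(y)=(f,K(\cdot-y))_\cH$ and $\norm f_\infty\le\norm f_\cH$.

The space $\cH$ is dense in $L^2(\mu)$ for every finite Borel measure $\mu$. Indeed, if $h\in L^2(\mu)$ is orthogonal to $\cH$, then $\int K(\cdot-y)h(y)\,d\mu(y)=0$. The squared norm of this element is $\int|\widehat{h\mu}|^2k$, so $h=0$.

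In this section and the next, $X$ takes values in any finite dimensional real space $\tilde V$, and $U:\tilde V\to V$ is linear. Let $L^2$ refer to the underlying probability space, and define the contraction $R_U:\cH\to L^2$ by $R_Uf=f(UX)$. Then $R_U^*H=\E[HK(\cdot-UX)]$. Hence $L_U=R_UR_U^*$ is the integral operator with kernel $K(U(X-X'))$, where a prime denotes an independent copy. The following is standard; see \cite{CS}.

\begin{lem}[Resolvent formula]\label{lem:res}
The minimizer $f_U$ and the gain satisfy
\[
f_U(UX)=L_U(L_U+\lambda)^{-1}Y,\qquad G(U,\lambda)=\tfrac12\big(L_U(L_U+\lambda)^{-1}Y,Y\big)_{L^2}.
\]
In particular $G$ is nonincreasing in $\lambda$, and
\begin{equation}\label{eq:twosided}
2\lambda\,G(U,\lambda)\le\norm{R_U^*Y}_\cH^2\le2(1+\lambda)\,G(U,\lambda).
\end{equation}
\end{lem}

\begin{proof}
The Euler--Lagrange equation $(R_U^*R_U+\lambda)f_U=R_U^*Y$ gives $f_U=R_U^*(L_U+\lambda)^{-1}Y$ and $G=\frac12(R_Uf_U,Y)$. The other claims follow from $0\le L_U\le1$.
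\end{proof}

\section{Asymptotic regime}\label{sec:asym}

\begin{Def}
Let $W\subset\tilde V$ be a subspace and let $U_\infty:W\to V$ be linear. We write $U_n\to(W,U_\infty)$ if $U_nx\to U_\infty x$ for each $x\in W$, and $|U_nx|\to\infty$ for each $x\notin W$.
\end{Def}

Given such a limit, let $x_i+W$ be the cosets which contain $X$ with positive probability. There are at most countably many. Put
\[
\cE_i=\{X\in x_i+W\},\qquad \cE=\bigcup_i\cE_i,\qquad \xi_i=U_\infty(X-x_i)\ \text{ on }\cE_i .
\]
Let $\cF$ be the closed subspace of all $H\in L^2$ which vanish off $\cE$ and are Borel functions of $\xi_i$ on each $\cE_i$.

\begin{thm}[Asymptotic value]\label{thm:asym}
Every sequence of linear maps $U_n:\tilde V\to V$ has a subsequence which converges in the above sense. If $U_n\to(W,U_\infty)$, then
\[
\lim_n J(U_n,\lambda)=\frac12\E\big[|Y|^2\1_{\cE^c}\big]+\sum_i\min_{f\in\cH}\Big\{\frac12\E\big[|Y-f(\xi_i)|^2\1_{\cE_i}\big]+\frac\lambda2\norm f_\cH^2\Big\},
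\]
and $f_{U_n}(U_nX)$ converges in $L^2$ to an element of $\cF$.
\end{thm}

\begin{proof}
Among all subsequences, choose one for which the subspace $W=\{x:U_nx\text{ is bounded}\}$ has maximal dimension. Refine it so that $U_n|_W$ converges. If $x\notin W$ and $|U_nx|\not\to\infty$, then a further subsequence is bounded on $W+\R x$, contradicting maximality. This proves the first claim.

Now let $U_n\to(W,U_\infty)$. The kernels $K(U_n(X-X'))$ converge pointwise to $K(U_\infty(X-X'))$ on $\{X-X'\in W\}$, and to zero elsewhere. By Fubini's theorem, this event agrees up to a null set with $\bigcup_i\cE_i\times\cE_i$. By dominated convergence, $L_{U_n}$ converges in Hilbert--Schmidt norm to
\[
L_\infty=\bigoplus_iR_iR_i^*,\qquad R_if=f(\xi_i)\1_{\cE_i},
\]
extended by zero on $L^2(\cE^c)$. So the resolvents converge in norm. The computation of Lemma \ref{lem:res}, applied to each block, gives the formula. By the density of $\cH$, the closure of the range of $L_\infty$ is $\cF$. This gives the last claim.
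\end{proof}

\begin{rmk}
Theorem 3.6 of \cite{LR} is the case where $\tilde V=V$, the maps preserve $W$, and the least singular value of the induced map on $V/W$ tends to infinity. No subsequence of $U_n(x_1,x_2)=(n^2x_1+nx_2,0)$ has that form, although $U_n\to(0,0)$. Sequences of deficient rank are exactly what we need below.
\end{rmk}

\begin{cor}[Comparison]\label{cor:compare}
Suppose that $U_n\to(W,U_\infty)$ and $U_n^\circ\to(W^\circ,U^\circ_\infty)$, and that $|U_n^\circ x|\le c|U_nx|$ for all $n$ and $x$. Let $\cF^\circ$ be the space attached to the second limit. If $\lambda_n\to0$, then for every $H\in\cF^\circ$,
\[
\liminf_nG(U_n,\lambda_n)\ge\tfrac12\E\big[(|Y|^2-|Y-H|^2)\1_\cE\big].
\]
\end{cor}

\begin{proof}
We have $W\subset W^\circ$, and $U_\infty^\circ|_W=NU_\infty$ for some linear map $N$. So each $\cE_i$ lies in some $\cE_l^\circ$, and on $\cE_i$ the variable $\xi_l^\circ$ is an affine function of $\xi_i$. Thus $H\1_\cE\in\cF$.

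For each fixed $\lambda>0$, monotonicity in the ridge shows that the lower limit is at least $\frac12(L_\infty(L_\infty+\lambda)^{-1}Y,Y)$. As $\lambda\to0$ this tends to $\frac12\norm{\Pi Y}^2$, where $\Pi$ is the orthogonal projection onto $\cF$. Finally, $\norm{\Pi Y}^2\ge\norm Y^2-\norm{Y-H\1_\cE}^2$.
\end{proof}

\section{Cluster geometry}\label{sec:clusters}

\subsection{Setup}

From now on $K$ is rotationally invariant. Fix a random triple $(X_0,Z,Y)$ with $X_0\in[m]=\{1,\dots,m\}$, $Z\in V$ and $\E|Y|^2=1$. Let $p_j=\mathbb P(X_0=j)>0$, and let $(Z_j,Y_j)$ have the law of $(Z,Y)$ given $X_0=j$. We always assume that \emph{the law of each $Z_j$ gives mass zero to every affine hyperplane}.

A \emph{configuration} is a choice of centres $a_j\in V$ and invertible matrices $A_j$. It determines the input
\[
X=a_{X_0}+A_{X_0}Z .
\]
Constants may depend on $K$ and on the law of $(X_0,Z,Y)$, but never on the configuration. For $T\subset[m]$, write
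\[
C_j=A_jA_j^\top,\quad C_T=\sum_{j\in T}C_j,\quad M_j(\Sigma)=A_j^\top\Sigma A_j,\quad t_j(\Sigma)=\tr M_j(\Sigma)=\tr(C_j\Sigma).
\]
For nonempty $T$ we shall often use that
\begin{equation}\label{eq:trace}
t_j(\Sigma)\le R\ \text{ for all }j\in T\quad\Longrightarrow\quad\tr(C_T\Sigma)\le mR\quad\Longrightarrow\quad\Sigma\le mR\,C_T^{-1}.
\end{equation}

Let $G_j(M;\lambda)$ be the gain of the pair $(Z_j,Y_j)$ at $M\in Sym^2_{\ge0}$. For an orthogonal projection $P$ of $V$, put
\[
v_j(P)=\tfrac12\,\E\big|\E[Y_j\mid PZ_j]\big|^2 .
\]

\begin{lem}[Single clusters]\label{lem:single}
The functions $G(\cdot;\lambda)$ and $G_j(\cdot;\lambda)$ are continuous, and $G_j(M;\lambda)\to0$ as $\tr M\to\infty$. If $M=PMP$, then $G_j(M;\lambda)\le v_j(P)$. Moreover,
\begin{equation}\label{eq:split}
G(\Sigma;\lambda)\le\sum_jp_j\,G_j(M_j(\Sigma);\lambda).
\end{equation}
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:asym} to square roots. Continuity is the case $W=V$. If $\tr M_n\to\infty$, every subsequential limit has $W\ne V$. Then $\cE$ is empty and the gain tends to zero. If $M=PMP$, then $f(M^{1/2}Z_j)$ is a function of $PZ_j$, which gives the bound by $v_j(P)$. Finally, for $U=\Sigma^{1/2}$,
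\begin{equation}\label{eq:brackets}
G(\Sigma;\lambda)=\sum_jp_j\Big\{\frac12\E\big[|Y|^2-|Y-f_U(UX)|^2\,\big|\,X_0=j\big]-\frac\lambda2\norm{f_U}_\cH^2\Big\}.
\end{equation}
By translation invariance, the $j$-th bracket is at most $G_j(M_j(\Sigma);\lambda)$.
\end{proof}

\begin{lem}\label{lem:vcont}
If $Z_j$ has a density, then $v_j$ is continuous.
\end{lem}

\begin{proof}
Let $\rho$ be the density and $y(z)=\E[Y_j\mid Z_j=z]$. The quantity $\sqrt{2v_j(P)}$ is $1$-Lipschitz in $y\in L^2(\rho)$ for every $P$. So we may assume that $|y|\le b$ for a constant $b$. For an orthogonal matrix $O$,
\[
2v_j(O^\top PO)=\sup_{|h|\le b}\int\Big(2\operatorname{Re}\big[(y\rho)(O^\top z)\overline{h(Pz)}\big]-\rho(O^\top z)|h(Pz)|^2\Big)dz .
\]
This is continuous in $O$, because $O(d)$ acts continuously on $L^1(V)$. The projections of each rank form a quotient space of $O(d)$, so the lemma follows.
\end{proof}

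To treat varying configurations, we absorb them into the linear map. Let $\tilde V=\R^m\oplus V_1\oplus\dots\oplus V_m$, where each $V_j$ is a copy of $V$. On $\{X_0=j\}$, let $\tilde X$ be the basis vector $e_j\in\R^m$ plus the vector $Z\in V_j$. The \emph{lift} of $U\in\End(V)$ is
\[
\tilde U(u,z_1,\dots,z_m)=U\sum_j(u_ja_j+A_jz_j).
\]
Then $\tilde U\tilde X=UX$, and $\tilde X$ does not depend on the configuration. In sequences of configurations we omit the index $n$ from $a_j$, $A_j$ and $C_j$.

\begin{lem}[Limits of mixtures]\label{lem:lift}
Take a sequence of configurations and maps $U_n$ whose lifts converge. There is a set $D\subset[m]$ such that $U_nA_j$ has a limit $B_j$ for $j\in D$, and $\norm{U_nA_j}\to\infty$ for $j\notin D$. Up to null sets, $\cE=\{X_0\in D\}$ and each $\cE_i$ is a union of clusters $\{X_0=j\}$. On such a cluster $\xi_i=b_j+B_jZ$, where $b_j-b_k=\lim U_n(a_j-a_k)$ for clusters $j,k$ in the same $\cE_i$.
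\end{lem}

\begin{proof}
Let $(W,U_\infty)$ be the limit, and put $D=\{j:V_j\subset W\}$. For $j\in D$, cluster $j$ lies in the single coset $e_j+W$. For $j\notin D$, each coset of $W$ meets $e_j+V_j$ in at most a proper affine subspace, which has probability zero. The formulas follow from the definition of the lift.
\end{proof}

\subsection{Scale separation}

Throughout, $0<\eta\le1/(10md)$.

\begin{Def}
A configuration is \emph{$\eta$-separated} if, for every nonempty $T\subset[m]$ and every $k\notin T$, the matrix $C_T^{-1}C_k$ has no eigenvalue in $[\eta,\eta^{-1}]$.
\end{Def}

For $d=1$ this says, up to a change of $\eta$, that the widths have large ratios. It is a generic condition in every dimension.

\begin{lem}[Genericity]\label{lem:generic}
Let $C_j=e^{s_j}\hat C_j$, where the $\hat C_j$ are any positive definite matrices and $s$ is uniform in $[0,L]^m$. Then $\eta$-separation fails with probability at most $dm2^m\log(1/\eta)/L$.
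\end{lem}

\begin{proof}
Fix $T$ and $k$, and condition on all $s_j$ with $j\ne k$. Each of the $d$ eigenvalues excludes an interval of values of $s_k$ of length $2\log(1/\eta)$. There are at most $m2^{m-1}$ pairs $(T,k)$.
\end{proof}

For $j\in T$, let $P_j(T)$ be the spectral projection of $A_j^\top C_T^{-1}A_j$ for the eigenvalues above $1/2$, and let $r_j(T)$ be its rank. Its range consists of the directions in which cluster $j$ dominates the rest of $T$.

\begin{lem}[Sharing of dimensions]\label{lem:rank}
In an $\eta$-separated configuration, the following hold for nonempty $T$.
\begin{enumerate}
\item For $j\in T$ and $P=P_j(T)$, we have $(1-\eta)P\le A_j^\top C_T^{-1}A_j\le P+\eta(I-P)$. In particular, $r_j(T)=0$ if and only if $C_j\le\eta C_T$.
\item $\sum_{j\in T}r_j(T)=d$.
\item If $j\in S\subset T$, then $P_j(T)\le P_j(S)+2\eta I$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $A_j^\top C_T^{-1}A_j$ has the eigenvalues of $C_T^{-1}C_j$. They equal $1$ if $T=\{j\}$. Otherwise they are $\theta/(1+\theta)$, where $\theta$ runs over the eigenvalues of $C_{T\setminus\{j\}}^{-1}C_j$. So they lie in $(0,\eta)\cup(1-\eta,1]$, which proves (1).

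The numbers $\tr(C_T^{-1}C_j)$, $j\in T$, sum to $d$, and each is within $d\eta$ of the integer $r_j(T)$. As $md\eta<1$, this proves (2). Item (3) follows from (1) and $C_T^{-1}\le C_S^{-1}$.
\end{proof}

\subsection{Counting closed sets}

The \emph{closure} of $S\subset[m]$ is $\bar S=\{k:C_k\le C_S\}$. We call $T$ \emph{closed} if $\bar T=T$. The empty set is closed. Let $\cT$ be the family of nonempty closed sets.

\begin{prop}[Sharp count]\label{prop:count}
In an $\eta$-separated configuration every closure is closed, and
\[
m\le|\cT|\le\sum_{k=1}^d\binom mk .
\]
For all $m$, $d$ and $\eta$, each bound is attained by an $\eta$-separated configuration.
\end{prop}

\begin{proof}
Let $S\neq\emptyset$. By separation, $k\notin S$ and $C_k\le2C_S$ imply $C_k\le\eta C_S$. This gives $C_{\bar S}\le1.1\,C_S$, and then shows that $\bar S$ is closed.

Put $b(T)=\{j\in T:r_j(T)\ge1\}$, so that $1\le|b(T)|\le d$ by Lemma \ref{lem:rank}. If $T\in\cT$, then $C_{b(T)}\ge0.9\,C_T$. Each $k\in T\setminus b(T)$ therefore has $C_k\le\eta C_T\le C_{b(T)}$. It follows that $\overline{b(T)}=T$. So $b$ is injective on $\cT$, which proves the upper bound.

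Call a nonempty $S$ \emph{irredundant} if $b(S)=S$. For such $S$ and $j\in S$, the top eigenvalue of $C_{\bar S}^{-1}C_j$ is at least $0.9/1.1>1/2$. For $k\in\bar S\setminus S$ we have $C_k\le\eta C_{\bar S}$. Thus
\begin{equation}\label{eq:basis}
b(\bar S)=S,
\end{equation}
so distinct irredundant sets have distinct closures. Singletons are irredundant, which proves the lower bound. It is attained by $C_j=s^jI$ for large $s$, where the closed sets are the initial segments.

For the upper bound, choose $w_1,\dots,w_m\in V$ such that any $d$ or fewer are linearly independent. Let $C_j=e^{s_j}(w_jw_j^\top+\delta I)$. By Lemma \ref{lem:generic}, there is an $L$ independent of $\delta>0$ such that some $s\in[0,L]^m$ makes this $\eta$-separated. Given $|S|\le d$ and $j\in S$, pick $u$ with $\langle u,w_j\rangle=1$ and $\langle u,w_i\rangle=0$ for the other $i\in S$. For small $\delta$,
\[
u^\top C_ju\ge1>me^L\delta|u|^2\ge u^\top C_{S\setminus\{j\}}u .
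\]
Hence $r_j(S)\ge1$. So for small $\delta$, every nonempty set of size at most $d$ is irredundant.
\end{proof}

\section{Landscape of vacua}\label{sec:landscape}

\subsection{Multiple vacua}

Fix $\kappa>0$; constants may also depend on $\kappa$. A configuration is \emph{admissible} if, for every $j\ne k$,
\[
\E Y_j=\E Y_k\qquad\text{or}\qquad|a_j-a_k|\ge\kappa\max_l\norm{A_l}.
\]
If all the $Y_j$ have mean zero, then every configuration is admissible.

Given $\Lambda$, the \emph{walls} are the hyperplanes $t_j=\Lambda$. They cut the cone into the \emph{chambers}
\[
\Omega_T=\{\Sigma\in Sym^2_{\ge0}:\ t_j(\Sigma)\le\Lambda\text{ for }j\in T,\ \ t_k(\Sigma)\ge\Lambda\text{ for }k\notin T\}.
\]
The landscape will be described by the finitely many numbers
\[
g(S,T)=\sum_{j\in S}p_j\,v_j(P_j(T))\quad(S\subset T),\qquad g(T)=g(T,T).
\]
They involve neither the kernel nor the centres. A \emph{chain} is a finite sequence of closed sets in which consecutive sets differ by exactly one element.

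\begin{thm}[Landscape]\label{thm:landscape}
Suppose each $Z_j$ has a density. For every $\epsilon>0$ there is $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$ there are $\Lambda>d$, $\lambda'\in(0,\lambda]$ and $\eta>0$ such that, in every admissible $\eta$-separated configuration:
\begin{enumerate}
\item \emph{(Chambers)} $\Omega_T$ is nonempty if and only if $T$ is closed. On $\Omega_\emptyset$ we have $G(\cdot;\lambda)\le\epsilon$. For $T\in\cT$, the chamber $\Omega_T$ is compact, contains $C_T^{-1}$ in its interior, and
\[
g(T)-\epsilon\le G(C_T^{-1};\lambda)\le\max_{\Omega_T}G(\cdot;\lambda)\le g(T)+\epsilon .
\]
\item \emph{(Mountain passes)} For distinct $S,T\in\cT$,
\[
\Big|\sup_\Gamma\min_{\Sigma\in\Gamma}G(\Sigma;\lambda)-\max_{(T_l)}\min_l\,g(T_{l-1}\cap T_l,\,T_{l-1}\cup T_l)\Big|\le\epsilon .
\]
Here $\Gamma$ runs over continuous paths in the cone from $C_S^{-1}$ to $C_T^{-1}$, and $(T_l)$ runs over chains from $S$ to $T$.
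\item \emph{(Inside a chamber)} If $T\in\cT$ and $\Sigma\in\Omega_T$, then $G(\cdot;\lambda')\ge G(\Sigma;\lambda)-2\epsilon$ on the segment from $\Sigma$ to $C_T^{-1}$.
\end{enumerate}
\end{thm}

For orthogonal projections, write $Q<P$ if the range of $Q$ is a proper subspace of the range of $P$. When the $Z_j$ have densities, put
\[
\gamma=\min_j\ \min_{Q<P}\ p_j\big(v_j(P)-v_j(Q)\big)\ \ge0 .
\]
The minimum exists by Lemma \ref{lem:vcont}, since the pairs $Q<P$ form a compact set. So $\gamma>0$ means that, within a cluster, observing one more direction always improves the prediction. For $d=1$ it says that no $\E[Y_j\mid Z_j]$ is constant.

\begin{thm}[Multiple vacua]\label{thm:vacua}
In Theorem \ref{thm:landscape}, suppose that $\gamma>0$ and $\epsilon\le\gamma/10$. For $T\in\cT$, let $\Sigma_T$ be any minimizer of $\cJ(\cdot;\lambda)$ on $\Omega_T$. The constants can be chosen so that the following also hold.
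\begin{enumerate}
\item Each $\Sigma_T$ is a vacuum, and $\cJ(\cdot;\lambda)\ge\cJ(\Sigma_T;\lambda)+\gamma-3\epsilon$ at every point of $\Omega_T$ lying on a wall.
\item For $j\in T$, the matrix $M_j(\Sigma_T)$ has $r_j(T)$ eigenvalues in $(\Lambda^{-1},\Lambda)$. Its other eigenvalues are at most $m\Lambda\eta$.
\item If $T=\overline{\{i\}}$, then $\Lambda^{-1}C_i^{-1}<\Sigma_T<\Lambda C_i^{-1}$, and $\Sigma_T$ is a $(\gamma-3\epsilon,\Lambda^2)$-scale detector.
\item Call two points $\Sigma,\Sigma'$ of the cone \emph{linked} if they are joined by a path on which
\[
\cJ(\cdot;\lambda')\le\max\{\cJ(\Sigma;\lambda),\cJ(\Sigma';\lambda)\}+2\epsilon .
\]
The vacua $\Sigma_T$ are pairwise unlinked, and no pairwise unlinked family has more than $|\cT|$ members.
\end{enumerate}
\end{thm}

So the number of wells, in the sense of item 4, is exactly $|\cT|$. By Proposition \ref{prop:count}, its largest possible value is $\sum_{k=1}^d\binom mk$.

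\subsection{Upper bound}

Fix $\lambda,\epsilon>0$. By Lemma \ref{lem:single}, each $G_j(\cdot;\lambda)$ is uniformly continuous. Choose $\Lambda=\Lambda(\lambda,\epsilon)>d$ such that, for all $j$,
\begin{equation}\label{eq:Lambda}
\begin{aligned}
G_j(M;\lambda)&\le\epsilon&&\text{if }\tr M\ge\Lambda,\\
|G_j(M;\lambda)-G_j(M';\lambda)|&\le\epsilon&&\text{if }\norm{M-M'}\le3/\Lambda .
\end{aligned}
\end{equation}
Matrix norms are operator norms. We require
\begin{equation}\label{eq:eta}
2d\Lambda^4\sqrt{m\eta}\le1 .
\end{equation}

\begin{lem}\label{lem:upper}
Suppose each $Z_j$ has a density, and take an $\eta$-separated configuration. Let $S\subset T$. If $t_j(\Sigma)\le d\Lambda^3$ for $j\in T$ and $t_k(\Sigma)\ge\Lambda$ for $k\notin S$, then
\[
G(\Sigma;\lambda)\le g(S,T)+\epsilon .
\]
If moreover, for some $j\in S$, the matrix $M_j(\Sigma)$ has fewer than $r_j(T)$ eigenvalues above $\Lambda^{-1}$, then $G(\Sigma;\lambda)\le g(S,T)-\gamma+\epsilon$.
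\end{lem}

\begin{proof}
We use \eqref{eq:split}. Each $k\notin S$ contributes at most $p_k\epsilon$. For $j\in S$, put $M=M_j(\Sigma)$, $P=P_j(T)$ and $R=d\Lambda^3$. By \eqref{eq:trace} and Lemma \ref{lem:rank}(1), $\norm{M^{1/2}(I-P)}^2\le mR\eta$. Since $\norm M\le R$,
\[
\norm{M-PMP}\le2\norm{M(I-P)}\le2R\sqrt{m\eta}\le\Lambda^{-1}.
\]
By \eqref{eq:Lambda} and Lemma \ref{lem:single}, $G_j(M;\lambda)\le v_j(P)+\epsilon$. This proves the first bound.

Under the extra hypothesis on $j$, the least eigenvalue of $PMP$ on the range of $P$ is at most $2/\Lambda$. Replace this eigenvalue by zero. The result $M'$ satisfies $\norm{M-M'}\le3/\Lambda$, and $M'=QM'Q$ for some $Q<P$. Hence $p_jG_j(M;\lambda)\le p_jv_j(P)-\gamma+p_j\epsilon$.
\end{proof}

\subsection{Lower bound}

The clusters may overlap, so we cannot treat their interaction as small. Instead we use that in the coordinates $C_T^{-1/2}x$ they flatten onto mutually orthogonal affine subspaces. A single function can then fit all of them.

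\begin{lem}\label{lem:lower}
Suppose each $Z_j$ has a density. For $\epsilon>0$ and $R\ge1$ there is $\tau=\tau(\epsilon,R)>0$ with the following property. Let $\lambda\le\tau$, let the configuration be admissible and $\tau$-separated, and let $\emptyset\ne S\subset T$. Then
\[
\tfrac12C_T^{-1}\le\Sigma\le R\,C_S^{-1}\quad\Longrightarrow\quad G(\Sigma;\lambda)\ge g(S,T)-\epsilon .
\]
\end{lem}

\begin{proof}
Otherwise there are counterexamples $\Sigma_n$ with $\lambda_n\to0$, in admissible $\eta_n$-separated configurations with $\eta_n\to0$. We may assume that $S$ and $T$ are fixed, and that the lifts of $U_n=\Sigma_n^{1/2}$ and $U_n^\circ=C_T^{-1/2}$ converge. Let $D$ and $D^\circ$ be the corresponding sets from Lemma \ref{lem:lift}. The bounds on $\Sigma_n$ give $S\subset D\subset D^\circ$, and clearly $T\subset D^\circ$. Below, $B_j$ and $b_j$ refer to the sequence $U_n^\circ$.

\medskip\noindent\emph{Step 1: The limiting clusters are orthogonal.}
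For $j\in T$, Lemma \ref{lem:rank}(1) shows that $P_j:=B_j^\top B_j=\lim P_j(T)$ is an orthogonal projection. Thus the $B_jB_j^\top$, $j\in T$, are orthogonal projections. They sum to $I$, so their ranges are mutually orthogonal. For $j\in D^\circ\setminus T$, the eigenvalues of $C_T^{-1}C_j$ are bounded, so by separation they tend to zero. For these $j$ we have $B_j=0$, and we put $P_j=0$.

\medskip\noindent\emph{Step 2: A common regression function.}
On $\{X_0=j\}$, define $H=\E[Y\mid X_0=j,\,B_jZ]$ if $j\in D^\circ$, and $H=0$ otherwise. We claim that $H\in\cF^\circ$.

Consider the clusters in one event $\cE_i^\circ$. On cluster $j$, the variable $\xi_i^\circ$ lies in the affine space $b_j+B_jV$, and $H$ is a function of $\xi_i^\circ$. By Step 1, two of these affine spaces meet in at most one point. If $B_j\ne0$, then $B_jZ_j$ has no atoms, so cluster $j$ almost surely avoids the other affine spaces.

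It remains to consider two clusters with $B_j=B_k=0$ and $b_j=b_k$. For these,
\[
|a_j-a_k|\le\norm{C_T}^{1/2}\,|U_n^\circ(a_j-a_k)|=o\big(\max_l\norm{A_l}\big).
\]
Admissibility forces $\E Y_j=\E Y_k$, so $H$ has the same constant value on both. This proves the claim.

\medskip\noindent\emph{Step 3: Conclusion.}
We have $|U_n^\circ x|\le\sqrt2\,|U_nx|$, and the same holds for the lifts. The variables $B_jZ_j$ and $P_jZ_j$ determine each other. So Corollary \ref{cor:compare} and Lemma \ref{lem:vcont} give
\[
\liminf_nG(\Sigma_n;\lambda_n)\ge\sum_{j\in D}p_jv_j(P_j)\ge\sum_{j\in S}p_jv_j(P_j)=\lim_ng(S,T).
\]
This is a contradiction.
\end{proof}

\subsection{Chambers and mountain passes}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
Take $\lambda_0=\tau(\epsilon,1)$. Given $\lambda\le\lambda_0$, take $\Lambda$ as in \eqref{eq:Lambda}, and $\eta\le\lambda_0$ satisfying \eqref{eq:eta}. We choose $\lambda'$, and decrease $\eta$, in Step 3.

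\medskip\noindent\emph{Step 1: Chambers.}
If $T$ is not closed, some $k\notin T$ has $C_k\le\eta C_T$. A point of $\Omega_T$ would then have $t_k\le\eta m\Lambda<\Lambda$, so $\Omega_T$ is empty. The chamber $\Omega_\emptyset$ contains all large multiples of $I$.

Let $T\in\cT$. Then $t_j(C_T^{-1})\le d<\Lambda$ for $j\in T$. By separation, $t_k(C_T^{-1})>\eta^{-1}>\Lambda$ for $k\notin T$. Compactness follows from \eqref{eq:trace}. The bounds on $G$ are Lemmas \ref{lem:upper} and \ref{lem:lower} with $S=T$; the first also covers $\Omega_\emptyset$.

\medskip\noindent\emph{Step 2: Mountain passes.}
The walls are distinct hyperplanes, so their pairwise intersections are empty or of codimension two. Any path $\Gamma$ can therefore be uniformly approximated by a polygonal path in the open cone, with the same endpoints, which crosses the walls transversally and one at a time. The chambers it visits form a chain $(T_l)$. At the $l$-th crossing, Lemma \ref{lem:upper} gives
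\[
G(\cdot;\lambda)\le g(T_{l-1}\cap T_l,\,T_{l-1}\cup T_l)+\epsilon .
\]
Since $G$ is continuous, this proves one inequality.

Conversely, take a chain. If it contains $\emptyset$, its value is zero and we use $G\ge0$. Otherwise, join the points $C_{T_l}^{-1}$ by segments. On the $l$-th segment,
\[
C_{T_{l-1}\cup T_l}^{-1}\le\Sigma\le C_{T_{l-1}\cap T_l}^{-1},
\]
so Lemma \ref{lem:lower} gives the other inequality.

\medskip\noindent\emph{Step 3: Inside a chamber.}
For $\Sigma\in\Omega_T$, put $\Sigma^{(s)}=(1-s)\Sigma+sC_T^{-1}$. If $\frac12\le s\le1$, then $\frac12C_T^{-1}\le\Sigma^{(s)}\le m\Lambda C_T^{-1}$ by \eqref{eq:trace}. For $\lambda',\eta\le\tau(\epsilon,m\Lambda)$, Lemma \ref{lem:lower} and Step 1 give
\[
G(\Sigma^{(s)};\lambda')\ge g(T)-\epsilon\ge G(\Sigma;\lambda)-2\epsilon .
\]

We claim that $G(\Sigma^{(s)};\lambda')\ge G(\Sigma;\lambda)-2\epsilon$ also for $0\le s\le\frac12$, once $\lambda'$ is small, uniformly in the configuration. If not, there are configurations, a fixed $T\neq\emptyset$, points $\Sigma_n\in\Omega_T$, and numbers $s_n\le\frac12$ and $\lambda_n\to0$ with
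\begin{equation}\label{eq:contra}
G(\Sigma_n^{(s_n)};\lambda_n)<G(\Sigma_n;\lambda)-2\epsilon .
\end{equation}
Let $U_n$ and $U_n^\circ$ be the square roots of $\Sigma_n^{(s_n)}$ and $\Sigma_n$, so that $|U_n^\circ x|\le\sqrt2\,|U_nx|$. We may assume that both lifts converge. The set $D$ attached to $U_n$ contains $T$.

By Theorem \ref{thm:asym}, the fitted values for $(\Sigma_n,\lambda)$ converge in $L^2$ to some $H\in\cF^\circ$. Apply \eqref{eq:brackets} at $\Sigma_n$. For $j\notin D$ we have $t_j(\Sigma_n)\ge\Lambda$, so the $j$-th bracket is at most $\epsilon$. In the other brackets we drop the penalty. With Corollary \ref{cor:compare}, this gives
\[
\limsup_nG(\Sigma_n;\lambda)\le\tfrac12\E\big[(|Y|^2-|Y-H|^2)\1_{X_0\in D}\big]+\epsilon\le\liminf_nG(\Sigma_n^{(s_n)};\lambda_n)+\epsilon .
\]
This contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vacua}]
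Decrease $\eta$ so that any orthogonal projections with $Q\le P+2\eta I$ satisfy, for all $j$,
\begin{equation}\label{eq:approx}
v_j(Q)\le v_j(P)+\epsilon-\frac{\gamma}{p_j}\,\1_{\rank Q<\rank P}.
\end{equation}
This is possible by compactness and Lemma \ref{lem:vcont}, because a limit of counterexamples as $\eta\to0$ would have $Q\le P$.

\medskip\noindent\emph{Step 1: Every wall is a barrier.}
We claim that
\begin{equation}\label{eq:wall}
G(\Sigma;\lambda)\le g(T)-\gamma+2\epsilon\qquad\text{if }\Sigma\in\Omega_T\text{ and }t_k(\Sigma)=\Lambda\text{ for some }k .
\end{equation}
Suppose first that $k\in T$. Then $r_k(T)\ge1$, since otherwise $t_k(\Sigma)\le\eta m\Lambda<\Lambda$. So $p_kv_k(P_k(T))\ge\gamma$. Lemma \ref{lem:upper} for the pair $T\setminus\{k\}\subset T$ gives \eqref{eq:wall}.

Suppose next that $k\notin T$, and put $T'=T\cup\{k\}$. Since $T$ is closed, $r_k(T')\ge1$. By Lemma \ref{lem:rank}(2), some $j\in T$ has $r_j(T')<r_j(T)$. Lemma \ref{lem:rank}(3) and \eqref{eq:approx} give $g(T,T')\le g(T)-\gamma+\epsilon$. Lemma \ref{lem:upper} for the pair $T\subset T'$ again gives \eqref{eq:wall}.

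Since $G(\Sigma_T;\lambda)\ge g(T)-\epsilon$, we obtain the stated gap. In particular $\Sigma_T$ lies on no wall, so $\Omega_T$ is a neighbourhood of it in the cone. This proves (1).

\medskip\noindent\emph{Step 2: The resolved scales.}
By the second part of Lemma \ref{lem:upper} with $S=T$, the matrix $M_j(\Sigma_T)$ has at least $r_j(T)$ eigenvalues above $\Lambda^{-1}$. All its eigenvalues are below $\Lambda$, since $t_j(\Sigma_T)<\Lambda$. By \eqref{eq:trace} and Lemma \ref{lem:rank}(1), at most $r_j(T)$ of them exceed $m\Lambda\eta$, which is less than $\Lambda^{-1}$. This proves (2).

\medskip\noindent\emph{Step 3: Scale detectors.}
Let $T=\overline{\{i\}}$. Then $r_i(T)=d$ by \eqref{eq:basis}, so the bounds on $\Sigma_T$ follow from (2). Any $\Sigma\in\cN(\Sigma_T,\Lambda^2)$ lies between $\Lambda^{-3}C_i^{-1}$ and $\Lambda^3C_i^{-1}$. Hence $t_i(\Sigma)\le d\Lambda^3$, and by separation and \eqref{eq:eta},
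\[
t_k(\Sigma)\le d\Lambda^3\eta\le\Lambda\quad(k\in T\setminus\{i\}),\qquad t_k(\Sigma)\ge\Lambda^{-3}\eta^{-1}\ge\Lambda\quad(k\notin T).
\]
If $t_i(\Sigma)\ge\Lambda$, Lemma \ref{lem:upper} for $T\setminus\{i\}\subset T$ gives $G(\Sigma;\lambda)\le g(T)-\gamma+\epsilon$. Otherwise $\Sigma\in\Omega_T$. In both cases $G(\Sigma;\lambda)\le G(\Sigma_T;\lambda)$.

If $\Sigma$ is on the boundary of $\cN(\Sigma_T,\Lambda^2)$, then $M_i(\Sigma)$ has an eigenvalue outside $[\Lambda^{-1},\Lambda]$. So either $t_i(\Sigma)\ge\Lambda$, or the second part of Lemma \ref{lem:upper} applies with $S=T$. In both cases $G(\Sigma;\lambda)\le g(T)-\gamma+\epsilon$. This proves (3).

\medskip\noindent\emph{Step 4: The exact count.}
By Theorem \ref{thm:landscape}(3), two points of the same bounded chamber $\Omega_T$ are linked through $C_T^{-1}$. A point of $\Omega_\emptyset$ is linked to every point, since its gain is at most $\epsilon$ and $G\ge0$. So a pairwise unlinked family has at most $|\cT|$ members.

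The number $\lambda'$ is already fixed. Decrease $\eta$ so that \eqref{eq:eta} also holds for $\Lambda(\lambda',\epsilon)$. Then Theorem \ref{thm:landscape}(1) and \eqref{eq:wall} also hold at ridge $\lambda'$, for the chambers defined by $\Lambda(\lambda',\epsilon)$.

Suppose that $\Sigma_S$ and $\Sigma_T$ are linked, with $S\ne T$ and $g(S)\le g(T)$. Adding two segments from Theorem \ref{thm:landscape}(3), we get a path from $C_S^{-1}$ to $C_T^{-1}$ on which $G(\cdot;\lambda')\ge g(S)-3\epsilon$. This path must leave the chamber of $S$ for ridge $\lambda'$. At the exit point, $G(\cdot;\lambda')\le g(S)-\gamma+2\epsilon$. This contradicts $\gamma\ge10\epsilon$, and proves (4).
\end{proof}

\subsection{Nested scales and arbitrary ridge}

Suppose a cluster is, in all directions, much larger or much smaller than each of the others. Then we need neither a small ridge, nor densities, nor $\gamma>0$. In particular the response may depend on only a few directions.

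\begin{thm}[Nested scales]\label{thm:nested}
Suppose that $\E Y_j=0$ and $\E[Y_j\mid Z_j]\not\equiv0$ for all $j$. For every $\lambda>0$ there are $\epsilon>0$ and $\Lambda>d$ such that, in every configuration:
\begin{enumerate}
\item If $G(\Sigma;\lambda)\ge\epsilon$, then $\Lambda^{-1}<t_i(\Sigma)<\Lambda$ for some $i$. This applies to every $(\epsilon,\Lambda)$-scale detector.
\item Fix $i$, and suppose that each $k\ne i$ satisfies $C_k\le\Lambda^{-4}C_i$ or $C_k\ge\Lambda^4C_i$. Then every minimizer $\Sigma_i$ of $\cJ$ on the compact shell $\Lambda^{-3}\le t_i\le\Lambda^3$ is a vacuum with $\Lambda^{-1}<t_i(\Sigma_i)<\Lambda$. At points of the shell with $t_i\notin(\Lambda^{-1},\Lambda)$, we have $\cJ\ge\cJ(\Sigma_i;\lambda)+3\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
By the density of $\cH$, each $G_j(I;\lambda)$ is positive. Define $\epsilon$ by
\[
3\sqrt\epsilon=\min_jp_j\Big(\frac\lambda{1+\lambda}G_j(I;\lambda)\Big)^{1/2}.
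\]
We have $G_j(0;\lambda)\le v_j(0)=0$. By Lemma \ref{lem:single}, there is $\Lambda>d$ such that $G_j(M;\lambda)\le\epsilon/2$ whenever $\tr M\notin(\Lambda^{-1},\Lambda)$. By \eqref{eq:split}, $G(\Sigma;\lambda)\le\epsilon/2$ if no $t_j(\Sigma)$ lies in this interval. This proves (1).

For (2), no $t_k$ with $k\ne i$ lies in $(\Lambda^{-1},\Lambda)$ anywhere on the shell. So it suffices to show that $G(C_i^{-1};\lambda)\ge4\epsilon$. For $U=C_i^{-1/2}$, write $R_U^*Y=\sum_jp_j\mathcal Y_j$, where $\mathcal Y_j=\E[Y_jK(\cdot-Ua_j-UA_jZ_j)]$. Apply \eqref{eq:twosided} to the mixture and to each cluster. The triangle inequality gives
\[
G(C_i^{-1};\lambda)^{1/2}\ge p_i\Big(\frac\lambda{1+\lambda}G_i(I;\lambda)\Big)^{1/2}-\sum_{k\ne i}p_k\,G_k(M_k(C_i^{-1});\lambda)^{1/2}\ge2\sqrt\epsilon ,
\]
as required.
\end{proof}

\begin{rmk}
For $d=1$ we have $t_i(\Sigma)=\sigma_i^2\Sigma$, and $\Sigma_i$ is an $(\epsilon,\Lambda^2)$-scale detector. This gives both conclusions of \cite[Theorem 7.8]{LR}, for arbitrary centres and with no moment condition on $Z_j$.

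The response in \cite{LR} is written as $\sum_jg_j((X-a_j)/\sigma_j)$, and the proof there treats the law of $(Z,Y)$ on each cluster as fixed, as we do. The cross terms are harmless when the $g_j$ are continuous and vanish at infinity, as in the examples of \cite{LR}, and the $g_j(Z_j)$ are nonconstant. On cluster $i$ the sum is then $g_i(Z_i)$ plus a constant, up to $o(1)$ in $L^2$, and the mean zero hypothesis determines the constant up to $o(1)$. By Lemma \ref{lem:res}, an $o(1)$ change of $Y$ changes $G$ by $o(1)$ uniformly in $\Sigma$. The margins in the proof above absorb this.
\end{rmk}

\subsection{Discussions}

\begin{enumerate}
\item For standard Gaussian $Z_j$, the condition $\gamma>0$ holds as soon as $\E[Y_j\mid\langle u,Z_j\rangle]$ is nonconstant for every $j$ and every unit vector $u$. Indeed, given $Q<P$, take $u$ in the range of $P-Q$; centred functions of $\langle u,Z_j\rangle$ are orthogonal to all functions of $QZ_j$.

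For $p_j=1/m$ and $Y_j=(|Z_j|^2-d)/\sqrt{2d}$, we find $v_j(P)=\rank P/(2d)$. Thus $g(T)=1/(2m)$ for every $T\in\cT$, and $\gamma=1/(2md)$. All the vacua $\Sigma_T$ are then within $2\epsilon$ of the global minimum. For $d\ge m$ there can be $2^m-1$ of them. In Example \ref{eg:intro}, the nonempty closed sets are the intervals in $[m]$.

\item When $T$ is not the closure of one cluster, $\Sigma_T$ resolves $r_j(T)$ directions in each of several clusters. We do not control the angles between the images of these directions. So we do not claim that these vacua are positive definite, or that they are scale detectors in the sense of \cite{LR}. Their barrier is the one in Theorem \ref{thm:vacua}(1).

\item At a fixed ridge we do not claim that a chamber has only one local minimizer. The exact count is the one in Theorem \ref{thm:vacua}(4), where $\lambda'$ is independent of the configuration. The constants $\lambda_0$, $\lambda'$ and $\eta$ come from compactness and are not explicit. Explicit rates, non-nested scales at large ridge, and configurations without scale separation remain open.
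\end{enumerate}

\end{document}
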